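# Asymptotically Optimal Joint AoI and Diversity Scheduling: A Static Criterion for Restless Bandits with Coupled Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Scheduling clients in federated learning for a small age of information (AoI), short uplink time, and diversity leads to a restless bandit whose cost contains a norm of the joint action. This norm does not split over the clients, and the standard decomposition bound loses as much as the diversity cost of random scheduling. We determine when decomposition is nevertheless asymptotically exact. For an arbitrary seminorm, a convex relaxation has an $o(N)$ gap per round for all systems of $N$ independent clients if and only if a deterministic single-round problem has an $o(N)$ integrality gap. With $M$ clients per round, the gap is $\mathcal O(D+\sqrt{KM(K+D)})$, where $D$ is a hereditary discrepancy and $K$ is the cost of overriding one decision. The square-root term is tight. We obtain a polynomial-time near-optimal policy for the problem of Ma, Wong, and Schober with $M$ clients per round. We also determine, up to logarithmic factors, how much diversity a given sacrifice in AoI and uplink time can buy in the worst case.**

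***Index Terms*—Age of information, client scheduling, discrepancy, diversity, Lagrangian relaxation, restless bandits.**

## I. Introduction

In federated learning (FL), a parameter server (PS) collects updates from $M$ of its $N$ clients in each round. Diversity-based schedulers seek clients whose average update is close to that of the whole population [2]–[4]. Over a wireless uplink, the PS also prefers clients with good channels and clients that have been silent for a long time.

Ma, Wong, and Schober [1] combine these three goals in a constrained Markov decision process (CMDP). Without the diversity term, the CMDP is a restless bandit [5], and their Lagrangian index policy is asymptotically optimal by [6]. With the diversity term, they identify the lack of a scalable solution method and propose a one-step lookahead heuristic. Its distance from the optimum is not bounded.

The existing theory does not settle this case. Results on weakly coupled decision processes [6]–[9] concern separable costs and a fixed number of resource constraints. Submodular global rewards are treated through approximation ratios in [10]. For a Lipschitz cost of an aggregate, the standard bound is the Lipschitz constant times the fluctuation of independent agents [11, Proposition 2.6]. In our problem, that is the diversity cost of random scheduling, which is the quantity the scheduler is meant to reduce. Shapley–Folkman bounds [12] avoid this loss for deterministic problems. Vector balancing [13], [14] beats random selection, but its items have no stochastic states to be controlled.

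Two obstacles have to be overcome:

- *Integrality.* A fractional schedule may be balanced although no binary schedule is.
- *Randomness.* The clients with good channels and large AoI form an unbalanced random set. The PS must repair this set with few changes, and each decision can be changed in only one direction.

In this paper, we show that the second obstacle is negligible whenever the first one is. Our contributions are as follows:

- We bound the gap of a convex relaxation, for any seminorm and heterogeneous clients, in terms of a static integrality gap (Theorem 1). This gives a necessary and sufficient condition for asymptotic exactness (Corollary 1). No Lipschitz constant, dimension, or Slater margin enters the bound, and its square-root term is tight (Theorem 2).
- We give a polynomial-time policy for the CMDP of [1]. For a fixed accuracy, it also handles gradient matrices drawn from an unknown distribution (Theorem 3).
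- We characterize the price of diversity (Theorems 4 and 5). Up to logarithms, a slack $\varepsilon$ in every client's AoI and uplink time cancels $\varepsilon^2m$ principal components in a group of $m$ clients, and in general no more.

Simulating virtual clients is an idea of Hong *et al.* [7]. We also use the entropy bound of Mendelson and Vershynin [15], the rounding of Lovász, Spencer, and Vesztergombi [16], and a variant of Larsen's algorithm [17]. The main new steps are Lemmas 2 and 3, which link the repair of a random schedule to deterministic rounding.

Section II states the model, and Section III proves the static criterion. Section IV presents the algorithm, Section V studies the price of diversity, and Section VI concludes. The Appendix treats unknown gradient distributions.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. A vector $\mathbf w$ is *zero-sum* if $\mathbf 1^{\mathrm T}\mathbf w=0$. $\mathbf G_{\mathcal I}$ consists of the columns of $\mathbf G$ indexed by $\mathcal I$, and $\sigma_j$ is the $j$-th largest singular value. $C$ and $c$ are positive absolute constants that may change between occurrences. Running times treat convex programs and singular value decompositions as exactly solvable in polynomial time.

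## II. System Model and Problem Formulation

### A. System Model

*1) AoI and Uplink Time:* Let $1\le M\le N/2$. In round $t=1,\dots,T$, the PS selects

$$\mathbf v_t\in\mathcal U\triangleq\{\mathbf v\in\{0,1\}^N:\mathbf 1^{\mathrm T}\mathbf v=M\}.$$

The formulation in [1] permits fewer than $M$ clients, while its implemented algorithm uses exactly $M$. We adopt the latter convention for all policies. Let $\mathcal P\triangleq\{\mathbf x\in[0,1]^N:\mathbf 1^{\mathrm T}\mathbf x=M\}$.

The AoI of client $n$ starts at $a_1^n=1$. It becomes $a_{t+1}^n=1$ if $v_t^n=1$, and $\min(A,a_t^n+1)$ otherwise. The observed channel state $h_t^n$ is independent and identically distributed (IID) over time, with a known law on a finite set. It determines the uplink time $y(h_t^n)\le y_{\max}$.

*2) Diversity Cost:* Let $\mathbf p$ be the probability vector of client weights. The columns of $\mathbf G_t$ are the representative gradients. The cost of round $t$ is [1, eqn. (17)]

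$$\sum_n\big[Np_na_t^n+\xi y(h_t^n)v_t^n\big]+\rho\,\|\mathbf G_t(\mathbf p-\mathbf v_t/M)\|. \tag{1}$$

Shifting all columns by the same vector does not change (1), so we assume $\mathbf G_t\mathbf p=\mathbf 0$.

*3) General Model:* Our main theorem uses only two features of this system. Let client $n$ have a noise sequence $\omega^n=(\omega^n_t)_t$ and a total cost $F_n(v^n;\omega^n)$, where $v^n=(v_t^n)_t$. Let round $t$ carry the coupling cost $\varphi_t(\mathbf v_t-\mathbf b_t)$, where $\varphi_t$ is any seminorm on $\mathbb R^N$. The PS sees $\varphi_t$, $\mathbf b_t$, and all $\omega_t^n$ before acting. All costs are integrable.

- **Assumption 1.** The sequences $\omega^1,\dots,\omega^N$ and $(\varphi_t,\mathbf b_t)_t$ are mutually independent and unaffected by the schedule.
- **Assumption 2.** Changing one entry of $v^n$ changes $F_n(v^n;\omega^n)$ by at most $K>0$.

For (1), take $\omega_t^n=h_t^n$, $\varphi_t(\mathbf w)=\frac\rho M\|\mathbf G_t\mathbf w\|$, and $\mathbf b_t=M\mathbf p$. Assumption 1 holds under the transition law of [1]. One changed decision alters the AoI $j$ rounds later by at most $(A-j)_+$. Hence Assumption 2 holds for every $T$ with

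$$K=\tfrac12A^2N\max_np_n+\xi y_{\max}.$$

Every finite-horizon restless bandit with costs in $[0,1]$ is also covered, with $K=T$. For this, write its transitions as functions of independent noise. If the noise is hidden, the PS samples it conditionally on the observed transition.

### B. Problem Formulation

The cost of a policy is

$$J=\mathbb E\Big[\sum_nF_n(v^n;\omega^n)+\sum_t\varphi_t(\mathbf v_t-\mathbf b_t)\Big].$$

Let $J^*$ be its infimum over all causal randomized policies. Let $\mathcal F_t$ denote the public history $(\varphi_\tau,\mathbf b_\tau)_{\tau\le t}$.

**Definition 1** (Plan)**.** A plan gives each client a rule for choosing $u_t^n\in\{0,1\}$ from $\mathcal F_t$, its own noise up to round $t$, and private randomness. The probabilities $x_t^n\triangleq\mathbb P(u_t^n=1\mid\mathcal F_t)$ must satisfy $\mathbf x_t\in\mathcal P$. The value of the plan is

$$R=\mathbb E\Big[\sum_nF_n(u^n;\omega^n)+\sum_t\varphi_t(\mathbf x_t-\mathbf b_t)\Big],$$

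and $R^*$ is its infimum over all plans.

Given $\mathcal F_t$, the entries of the *virtual schedule* $\mathbf u_t$ are independent. For $\varphi_t=0$, this is the usual Lagrangian relaxation.

**Lemma 1.** $R^*\le J^*$.

*Proof:* Fix a policy. Let each client simulate it privately, using the true public history, its own true noise, and fresh samples of all other randomness. This preserves the expectation of each $F_n$ and gives $\mathbf x_t=\mathbb E[\mathbf v_t\mid\mathcal F_t]\in\mathcal P$. Jensen's inequality applied to $\varphi_t$ completes the proof. ∎

## III. A Static Criterion for Asymptotic Optimality

### A. Main Result

**Definition 2** (Static Gap and Discrepancy)**.** The static gap of a seminorm $\varphi$ is

$$\Gamma(\varphi)\triangleq\sup_{\mathbf x\in\mathcal P,\ \mathbf i\in[-K,K]^N}\ \min_{\mathbf v\in\mathcal U}\big[\mathbf i^{\mathrm T}(\mathbf v-\mathbf x)+\varphi(\mathbf v-\mathbf x)\big]. \tag{2}$$

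A *splitting* of a set $\mathcal I$ of even size is a zero-sum vector $\boldsymbol\chi$ with entries $\pm1$ on $\mathcal I$ and $0$ elsewhere. The discrepancy $D(\varphi)$ is the least number such that every set of even size has a splitting with $\varphi(\boldsymbol\chi)\le D(\varphi)$.

By the triangle inequality, $\Gamma$ is the largest integrality gap of minimizing $\mathbf i^{\mathrm T}\mathbf v+\varphi(\mathbf v-\mathbf b)$, over all targets $\mathbf b$ and all indices bounded by $K$. This is the single-round problem in [1, eqn. (37)]. It involves neither randomness nor dynamics.

Given a plan, the *repair policy* simulates it on the observed noise and schedules

$$\mathbf v_t\in\arg\min_{\mathbf v\in\mathcal U}\big[K\|\mathbf v-\mathbf u_t\|_1+\varphi_t(\mathbf v-\mathbf b_t)\big]. \tag{3}$$

The simulation always continues as if $\mathbf u_t$ had been scheduled.

**Theorem 1.** Under Assumptions 1 and 2, the repair policy of any plan with value $R$ satisfies

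$$J\le R+\sum_{t=1}^T\mathbb E\Big[\Gamma(\varphi_t)+CK\sqrt{M\,d(\varphi_t)}\Big]. \tag{4}$$

Here, $d$ is the quantity in Definition 3 below. With $q\triangleq\min(N,1+\Gamma/K)$, every seminorm satisfies

$$\Gamma\le D,\qquad d\le 1+\frac DK,\qquad d\le Cq\log\frac{eN}{q}. \tag{5}$$

If $\varphi$ is a norm of $\mathbf G\mathbf w$, then also $d\le1+\operatorname{rank}\mathbf G$.

Let $\Lambda(\varphi)$ be the supremum of $(J^*-R^*)/T$ over all horizons and all systems that satisfy Assumptions 1 and 2 with $\varphi_t=\varphi$.

**Corollary 1.** For every seminorm,

$$\Gamma\le\Lambda\le\Gamma+CK\sqrt{Mq\log(eN/q)}.$$

Thus, for fixed $K$ and any sequence of seminorms, $\Lambda=o(N)$ if and only if $\Gamma=o(N)$.

We prove these statements with the help of two lemmas.

### B. Repairing a Random Schedule

**Definition 3** (Rigidity)**.** A set $\mathcal I$ is $\gamma$-rigid if $\varphi(\mathbf w)\ge\gamma K\|\mathbf w\|_1$ for every zero-sum $\mathbf w$ supported on $\mathcal I$. Let $d(\varphi)$ be the supremum of $\gamma|\mathcal I|$ over $\gamma\in(0,1]$ and $\gamma$-rigid sets with $|\mathcal I|\le2M$.

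We need the following known result. A class $\mathbb F\subseteq[-1,1]^m$ *$\gamma$-shatters* $\mathcal I$ if there are levels $l_n$ such that, for every sign pattern $\boldsymbol\chi$ on $\mathcal I$, some $\mathbf f\in\mathbb F$ satisfies $\chi_n(f_n-l_n)\ge\gamma$ on $\mathcal I$. Let $\mathrm{vc}(\gamma)$ be the largest size of such a set. By [15, Theorem 1], for $0<\gamma<1$, the $\gamma$-covering number of $\mathbb F$ in the norm $\|\cdot\|/\sqrt m$ is at most $(2/\gamma)^{C\mathrm{vc}(c\gamma)}$. Since $\int_0^1\sqrt{\log(2/\gamma)/\gamma}\,\mathrm d\gamma$ is finite, Dudley's entropy integral gives, for uniform random signs $\mathbf s$,

$$\mathrm{vc}(\gamma)\le\beta/\gamma\ \text{ for all }\gamma\in(0,1]\quad\Longrightarrow\quad\mathbb E\sup_{\mathbf f\in\mathbb F}\mathbf s^{\mathrm T}\mathbf f\le C\sqrt{m\beta}. \tag{6}$$

**Lemma 2.** Let $\mathbf u$ have independent binary entries with mean $\mathbf x\in\mathcal P$. Then

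$$\mathbb E\min_{\mathbf z\in\mathcal P}\big[K\|\mathbf z-\mathbf u\|_1+\varphi(\mathbf z-\mathbf x)\big]\le CK\sqrt{M\,d(\varphi)}.$$

*Proof:* Let $\mathcal Y$ be the set of $\boldsymbol\lambda\in\mathbb R^N$ with $\boldsymbol\lambda^{\mathrm T}\mathbf w\le\varphi(\mathbf w)$ for all zero-sum $\mathbf w$. By the Hahn–Banach theorem, $\sup_{\boldsymbol\lambda\in\mathcal Y}\boldsymbol\lambda^{\mathrm T}\mathbf w=\varphi(\mathbf w)$ if $\mathbf w$ is zero-sum. Otherwise the supremum is infinite, because $\mathcal Y$ contains all multiples of $\mathbf 1$.

Consider only points $\mathbf z=\mathbf u-\boldsymbol\theta\circ(\mathbf u-\mathbf x)$ with $\boldsymbol\theta\in[0,1]^N$. They lie in $[0,1]^N$. By the minimax theorem, the minimum in the lemma is at most

$$\begin{aligned}&\min_{\boldsymbol\theta}\sup_{\boldsymbol\lambda\in\mathcal Y}\sum_n\big[K\theta_n|u_n-x_n|+(1-\theta_n)\lambda_n(u_n-x_n)\big]\\&\quad=\sup_{\boldsymbol\lambda\in\mathcal Y}\sum_n\min\{K|u_n-x_n|,\ \lambda_n(u_n-x_n)\}\le K\sup_{\mathbf f\in\mathbb F}(\mathbf u-\mathbf x)^{\mathrm T}\mathbf f.\end{aligned} \tag{7}$$

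Here, $\mathbb F$ consists of the vectors $\boldsymbol\lambda/K$, $\boldsymbol\lambda\in\mathcal Y$, with each entry clipped to $[-1,1]$. The clipping is what removes the Lipschitz constant of $\varphi$.

Next, we show that a set $\mathcal I$ that is $\gamma$-shattered by $\mathbb F$ is $\gamma$-rigid. Let $\mathbf w$ be zero-sum and supported on $\mathcal I$, with sign pattern $\boldsymbol\chi$. Take $\boldsymbol\lambda^+,\boldsymbol\lambda^-\in\mathcal Y$ whose clipped versions realize $\boldsymbol\chi$ and $-\boldsymbol\chi$. Clipping is nondecreasing and 1-Lipschitz, so $\chi_n(\lambda_n^+-\lambda_n^-)\ge2\gamma K$ on $\mathcal I$. Hence

$$2\varphi(\mathbf w)\ge(\boldsymbol\lambda^+-\boldsymbol\lambda^-)^{\mathrm T}\mathbf w\ge2\gamma K\|\mathbf w\|_1.$$

Finally, let $\mathbf u'$ be an independent copy of $\mathbf u$. By Jensen's inequality, replacing $\mathbf x$ by $\mathbf u'$ in the last term of (7) does not decrease its expectation. Given $\mathcal S\triangleq\{n:u_n\ne u_n'\}$, the vector $\mathbf u-\mathbf u'$ consists of uniform signs on $\mathcal S$. Subsets of rigid sets are rigid, so (6) applies on $\mathcal S$ with $\beta=d(\varphi)(1+|\mathcal S|/(2M))$. Since $\mathbb E|\mathcal S|\le2M$, the Cauchy–Schwarz inequality gives $\mathbb E\sqrt{|\mathcal S|\beta}\le2\sqrt{Md(\varphi)}$. ∎

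**Lemma 3.** The bounds in (5) and the rank bound in Theorem 1 hold.

*Proof:* To show $\Gamma\le D$, we use halving [16]. Suppose that the entries of $\mathbf x\in\mathcal P$ are multiples of $2^{-k}$, $k\ge1$. The odd multiples form a set of even size. Take a splitting $\boldsymbol\chi$ of this set with $\varphi(\boldsymbol\chi)\le D$, and add $\pm2^{-k}\boldsymbol\chi$ with a fair random sign. The result lies in $\mathcal P$, and its entries are multiples of $2^{-k+1}$. Repeating this step produces $\mathbf v\in\mathcal U$ with

$$\mathbb E\mathbf v=\mathbf x,\qquad\varphi(\mathbf v-\mathbf x)\le D. \tag{8}$$

Some outcome has $\mathbf i^{\mathrm T}(\mathbf v-\mathbf x)\le0$. Such points $\mathbf x$ are dense in $\mathcal P$, so $\Gamma\le D$.

Now let $\mathcal I$ be $\gamma$-rigid with $|\mathcal I|\le2M$. If $\varphi$ is a norm of $\mathbf G\mathbf w$, then $\mathbf G$ is injective on a space of dimension $|\mathcal I|-1$. This proves the rank bound. For the remaining bounds, delete at most one element so that $|\mathcal I|=2\ell$. This changes $\gamma|\mathcal I|$ by at most one, and we may assume $\ell\ge1$. Applying rigidity to a splitting gives $2\ell\gamma K\le D$, so $d\le1+D/K$.

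The last bound in (5) is trivial if $q=N$, so assume $q<N$. Group $\mathcal I$ into $\ell$ pairs. Choose a set $\mathcal O$ of $M-\ell$ other clients, which is possible because $\ell\le M\le N-M$. For $\boldsymbol\tau\in[0,1]^\ell$, let $\mathbf x(\boldsymbol\tau)\in\mathcal P$ equal $(\tau_j,1-\tau_j)$ on pair $j$, one on $\mathcal O$, and zero elsewhere. Let $\mathbf i$ equal $0$ on $\mathcal I$, $-K$ on $\mathcal O$, and $K$ elsewhere.

By (2), there is $\mathbf v(\boldsymbol\tau)\in\mathcal U$ that differs from $\mathbf x(\boldsymbol\tau)$ in at most $q$ entries outside $\mathcal I$ and satisfies $\varphi(\mathbf v(\boldsymbol\tau)-\mathbf x(\boldsymbol\tau))\le Kq$. It takes at most $4^\ell(eN/q)^q$ values. If $\mathbf v(\boldsymbol\tau)=\mathbf v(\boldsymbol\tau')$, then

$$2\gamma K\|\boldsymbol\tau-\boldsymbol\tau'\|_1\le\varphi(\mathbf x(\boldsymbol\tau)-\mathbf x(\boldsymbol\tau'))\le2Kq.$$

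Thus, that many $\ell_1$-balls of radius $q/\gamma$ cover $[0,1]^\ell$. Each has volume $(2q/\gamma)^\ell/\ell!$, and therefore

$$1\le\Big(\frac{8eq}{\gamma\ell}\Big)^{\ell}\Big(\frac{eN}q\Big)^q.$$

Either $\gamma\ell\le8e^2q$, or this inequality gives $\ell\le q\log(eN/q)$. Both cases yield the claim. ∎

*Proof of Theorem 1:* Condition on $\mathcal F_t$ and omit the index $t$. Let $\mathbf z$ attain the minimum in Lemma 2. On $[0,1]^N$, the function $K\|\cdot-\mathbf u\|_1$ is affine, with gradient $K(\mathbf 1-2\mathbf u)\in[-K,K]^N$. By (2), some $\mathbf v\in\mathcal U$ satisfies

$$K\|\mathbf v-\mathbf u\|_1+\varphi(\mathbf v-\mathbf z)\le K\|\mathbf z-\mathbf u\|_1+\Gamma.$$

By the triangle inequality and Lemma 2, the minimum in (3) has conditional expectation at most $\varphi(\mathbf x-\mathbf b)+\Gamma+CK\sqrt{Md}$. Assumption 2 gives

$$\sum_nF_n(v^n;\omega^n)\le\sum_nF_n(u^n;\omega^n)+K\sum_t\|\mathbf v_t-\mathbf u_t\|_1.$$

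Summing over the rounds proves (4), and Lemma 3 gives the rest. ∎

*Proof of Corollary 1:* The upper bound is Theorem 1. For the lower bound, take $T=1$, $F_n(v)=i_nv$, and $\mathbf b=\mathbf x$. Independent decisions with mean $\mathbf x$ show that $R^*\le\mathbf i^{\mathrm T}\mathbf x$. Hence $J^*-R^*$ is at least the minimum in (2). The equivalence follows because $q=o(N)$ implies $q\log(eN/q)=o(N)$. ∎

### C. Tightness

The square-root term in (4) is needed already for the cost (1).

**Theorem 2.** Let $N=2M$, and let $r$ divide $N$. There is an instance of (1) with $\Gamma\le D\le Kr/2$ and $\operatorname{rank}\mathbf G_t\le r$ such that, for all $T$,

$$J^*-R^*\ge\tfrac18TK\sqrt{rM}.$$

*Proof:* Let $\mathbf p$ be uniform and $A=1$, so that the AoI cost is constant. Let $y(h_t^n)$ be uniform on $\{1,2\}$ and $\xi=K/2$. Then Assumption 2 holds. Form $r$ groups of $k=N/r$ clients. Before centering, group $j$ has the $j$-th unit vector as its gradient. Set $\rho=M\xi\sqrt r$. Every set of even size has a splitting with all group sums in $\{0,\pm1\}$, so $D\le\xi r$.

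The plan that schedules a client exactly when $y=1$ has $\mathbf x_t=M\mathbf p$ and uplink cost $\xi M$ per round. Suppose that a policy schedules $m_j$ clients from group $j$, and that $Z_j$ clients of this group have $y=1$. Its cost in that round exceeds the plan's value per round by at least

$$\xi\sum_j\big[(m_j-Z_j)_++|m_j-k/2|\big]\ge\xi\sum_j(k/2-Z_j)_+.$$

Khintchine's inequality gives $\mathbb E(k/2-Z_j)_+\ge\frac14\sqrt{k/2}$, which proves the claim. ∎

## IV. Polynomial-time Two-stage Algorithm

We now return to the cost (1). An efficient policy requires a way to round and a way to compute a plan.

### A. Rounding

**Definition 4** (Spectral Profile)**.** For $\eta>0$, let

$$\Delta(\mathbf G,\eta)^2\triangleq\max_{\mathcal I}\sum_{j>\eta|\mathcal I|}\sigma_j(\mathbf G_{\mathcal I})^2.$$

This is the largest energy that remains in a group of $m$ clients after $\lfloor\eta m\rfloor$ principal components are removed. Let $\zeta$ be the largest column norm. Then $\zeta\le\Delta$ for $\eta<1$, and $\Delta^2\le\zeta^2r/\eta$ if $\mathbf G$ has rank $r$. Low rank is not necessary. If, for each $k\ge0$, all columns are within $\zeta/\sqrt{k+1}$ of some $k$-dimensional subspace, then $\Delta^2\le\zeta^2/\eta$.

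**Lemma 4.** Let $\Delta=\Delta(\mathbf G,1/4)$. Every set of even size has a splitting with $\|\mathbf G\boldsymbol\chi\|\le C\Delta\sqrt{\log N}$. For $\mathbf z\in\mathcal P$, one can sample $\mathbf v\in\mathcal U$ in polynomial time such that $\mathbb E\mathbf v=\mathbf z$ and $\|\mathbf G(\mathbf v-\mathbf z)\|\le C\Delta\sqrt{\log N}$.

*Proof:* We adapt [17] to zero-sum vectors. Start from $\boldsymbol\chi=\mathbf 0$. Let $\mathcal S$ contain the $m$ indices of the given set with $|\chi_n|<1$. While $m\ge8$, choose $\mathbf w\ne\mathbf 0$ in the span of the last four right singular vectors of $\mathbf G_{\mathcal S}$, orthogonal to $\mathbf 1$, $\boldsymbol\chi$, and $\mathbf G^{\mathrm T}\mathbf G\boldsymbol\chi$. Scale $\mathbf w$ so that $\boldsymbol\chi+\mathbf w$ stays in $[-1,1]^N$ and has a new entry $\pm1$. Replace $\boldsymbol\chi$ by this vector.

The step adds $\|\mathbf w\|^2$ to $\|\boldsymbol\chi\|^2$ and $\|\mathbf G\mathbf w\|^2$ to $\|\mathbf G\boldsymbol\chi\|^2$. At least $3m/8$ integers lie in $(m/4,m-3]$, so

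$$\|\mathbf G\mathbf w\|^2\le\sigma_{m-3}(\mathbf G_{\mathcal S})^2\|\mathbf w\|^2\le3\Delta^2\|\mathbf w\|^2/m.$$

While $m\in(m_0/2,m_0]$, the value $\|\boldsymbol\chi\|^2$ grows by at most $m_0$. Hence $\|\mathbf G\boldsymbol\chi\|^2\le6\Delta^2\log_2N$ at the end. Since the set has even size, the remaining entries can be set to $\pm1$ with total sum zero. This adds at most $14\zeta$ to the norm.

To round $\mathbf z$, let $k=\lceil\log_2N\rceil$. Apply systematic sampling to the fractional parts of $2^k\mathbf z$. This gives an unbiased point of $\mathcal P$ on the grid of width $2^{-k}$, with error at most $\zeta$. Then apply the halving procedure in (8) with the splittings just constructed. ∎

### B. Planning and Deployment

For a plan, let $\nu_t^n(a,h,u)$ be the law of client $n$'s virtual AoI, channel state, and decision, given $\mathcal F_t$. Let $\mu_t^n$ be the law of its virtual AoI, given $\mathcal F_{t-1}$. Then

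$$\sum_u\nu_t^n(a,h,u)=\mu_t^n(a)\,\mathbb P(h_t^n=h),\qquad\sum_{n,a,h}\nu_t^n(a,h,1)=M. \tag{9}$$

The next law $\mu_{t+1}$, the vector $\mathbf x_t$, and the AoI and uplink costs are linear in $\nu_t$. Conversely, any adapted nonnegative solution of these relations defines a plan with the same value, in which client $n$ chooses $u$ with probability proportional to $\nu_t^n(a,h,u)$. Thus, finding a plan is a convex program. Unlike the first stage of [1], it includes the diversity term.

**Algorithm 1** Two-stage Plan-and-Repair Scheduling

*Planning Stage:*

1. Compute a plan from (9), or use the rule in the Appendix.

*Deployment Stage:* In each round $t$:

2. Observe $\mathbf G_t$ and the channel states, and draw $\mathbf u_t$ from the plan.
3. Minimize the objective in (3) over $\mathcal P$ to obtain $\mathbf z_t$.
4. Round $\mathbf z_t$ to $\mathbf v_t$ by Lemma 4, and schedule $\mathbf v_t$.
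5. Update the virtual AoI values according to $\mathbf u_t$.

**Theorem 3.** Let $B_t\triangleq\frac\rho M\Delta(\mathbf G_t,\frac14)\sqrt{\log N}$ and

$$\mathcal E\triangleq C\sum_t\mathbb E\Big[B_t+K\sqrt{M\big(1+\min\{B_t/K,\ \operatorname{rank}\mathbf G_t\}\big)}\Big].$$

(a) Suppose that the law of $(\mathbf G_t)$ is given by a finite scenario tree, for example a deterministic sequence. Then Algorithm 1 runs in time polynomial in $N$, $A$, and the input size, and $J\le J^*+\mathcal E$.

(b) Suppose that the $\mathbf G_t$ are IID with an unknown law, as in [1]. For each fixed $\varepsilon\in(0,1)$, Algorithm 1 runs in polynomial time per round, and

$$J\le J^*+\mathcal E+KN(\varepsilon T+m+1),\qquad m=\mathcal O\big(AN\varepsilon^{-4}\log(2A/\varepsilon)\big).$$

*Proof:* Unbiased rounding preserves the expectation of the affine function $\|\cdot-\mathbf u_t\|_1$. It adds at most $CB_t$ to the diversity cost. Lemma 4 also gives $D(\varphi_t)\le CB_t$. The proof of Theorem 1 now yields $J\le R+\mathcal E$. In case (a), one copy of (9) per tree node gives a plan with $R=R^*$. In case (b), the Appendix gives $R\le R^*+KN(\varepsilon T+m+1)$. Lemma 1 completes the proof. ∎

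For comparison with earlier bounds, let $M/N$ and $K$ be fixed, and let the rank be $r$. Note that $J^*\ge NT$. The diversity cost of random scheduling becomes comparable with the AoI cost when $\rho\zeta$ is of order $N^{3/2}$. The standard fluctuation bound is then of order $N$ per round and does not imply asymptotic optimality. Theorem 3(a) gives $\mathcal O(\sqrt{rN\log N})$ per round. For fixed $r$, it gives $J/J^*\to1$ throughout the range $\rho\zeta=o(N^2/\sqrt{\log N})$.

## V. The Price of Diversity

Theorem 3 controls the total cost and depends on $K$. We now give a guarantee for each client that is free of $K$ and allows $A=\infty$. The matrices $\mathbf G_t$ may follow any unknown process that satisfies Assumption 1.

Let $\mathbf x\triangleq M\mathbf p$, and assume $x_n\le1/2$ for all $n$. Call a plan *unbiased* if it ignores the gradients and has $\mathbf x_t=\mathbf x$ for all $t$. Every policy with $\mathbb E\mathbf v_t=\mathbf x$ for all $t$ has an unbiased plan with the same expected AoI and uplink time for each client. To see this, let the clients in Lemma 1 simulate the gradients as well.

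### A. Achievability

**Theorem 4.** Fix an unbiased plan and $\varepsilon\in[M^{-1/2},1/4]$. There is a policy, using polynomial time per round besides simulating the plan, such that for all $n$ and $t$:

(i) The expected total AoI of client $n$ is at most $1+40\varepsilon$ times its value under the plan.

(ii) $\mathbb P(v_t^n=1)\ge(1-20\varepsilon)x_n$, and $\mathbb E[y(h_t^n)v_t^n]\le\mathbb E[y(h_t^n)u_t^n]+18\varepsilon x_n\mathbb E[y(h_t^n)]$.

(iii) With $\eta=\varepsilon^2/(12\log N)$,

$$\mathbb E\big[\|\mathbf G_t(\mathbf p-\mathbf v_t/M)\|^2\,\big|\,\mathbf G_t\big]\le\frac{C\log N}{M^2}\,\Delta(\mathbf G_t,\eta)^2.$$

For rank $r$, the gradient approximation error is therefore $\mathcal O(\zeta\sqrt r\log N/(\varepsilon M))$. Random scheduling has an error of order $\zeta/\sqrt M$ in the worst case. The proof relies on the following lemma.

**Lemma 5.** For uniform signs $\mathbf s$ on any set $\mathcal S$, and $\eta$ as above,

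$$\mathbb E\min_{\|\boldsymbol\psi\|_\infty\le\varepsilon}\|\mathbf G_{\mathcal S}(\mathbf s-\boldsymbol\psi)\|^2\le(3+\log_2N)\,\Delta(\mathbf G,\eta)^2.$$

*Proof:* Start from $\mathcal S_0=\mathcal S$ and $\mathbf s_0=\mathbf s$. Let $\mathbf P_k$ project onto the first $\lfloor\eta|\mathcal S_k|\rfloor$ right singular vectors of $\mathbf G_{\mathcal S_k}$. Define

$$\mathcal S_{k+1}\triangleq\{n\in\mathcal S_k:(\mathbf P_k)_{nn}>2\eta\}.$$

The trace of $\mathbf P_k$ shows that $|\mathcal S_{k+1}|\le|\mathcal S_k|/2$, so there are at most $1+\log_2N$ nonempty levels. Let $\mathbf s_{k+1}$ be the restriction of $\mathbf P_k\mathbf s_k$ to $\mathcal S_{k+1}$. Set $\psi_n=(\mathbf P_k\mathbf s_k)_n$ for $n\in\mathcal S_k\setminus\mathcal S_{k+1}$. After padding with zeros,

$$\mathbf s-\boldsymbol\psi=\sum_k(\mathbf I-\mathbf P_k)\mathbf s_k.$$

For every real input $\mathbf s$, we have $\|(\mathbf I-\mathbf P_k)\mathbf s_k\|^2\le\|\mathbf s_k\|^2-\|\mathbf s_{k+1}\|^2$. The linear map that stacks the vectors $(\mathbf I-\mathbf P_k)\mathbf s_k$ is therefore a contraction. Since $\mathbf s$ has identity covariance,

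$$\mathbb E\|\mathbf G_{\mathcal S}(\mathbf s-\boldsymbol\psi)\|^2\le\sum_k\|\mathbf G_{\mathcal S_k}(\mathbf I-\mathbf P_k)\|_{\mathrm F}^2\le(1+\log_2N)\Delta^2.$$

Each $\psi_n$ is a linear form in $\mathbf s$ of norm at most $\sqrt{2\eta}$. By Hoeffding's inequality, $\|\boldsymbol\psi\|_\infty>\varepsilon$ has probability at most $2Ne^{-\varepsilon^2/(4\eta)}=2/N^2$. On that event, use $\boldsymbol\psi=\mathbf 0$ instead. The squared error is then at most $N^2\zeta^2\le N^2\Delta^2$. ∎

*Proof of Theorem 4:* In each round, draw $\mathbf u$ from the plan. Let $\mathbf z'$ minimize $\|\mathbf G\mathbf z'\|$ over the points $\mathbf u-\boldsymbol\theta\circ(\mathbf u-\mathbf x)$ with $\boldsymbol\theta\in[0,2\varepsilon]^N$. Put $\delta=|\mathbf 1^{\mathrm T}\mathbf z'-M|/M$ and

$$\mathbf z=\begin{cases}\mathbf z'/(1+\delta),&\text{if }\mathbf 1^{\mathrm T}\mathbf z'\ge M,\\(\mathbf z'+2\delta\mathbf x)/(1+\delta),&\text{otherwise.}\end{cases}$$

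Then $\mathbf z\in\mathcal P$. Round it by Lemma 4, using fresh randomness.

*1) Diversity:* Since $\mathbf G\mathbf x=\mathbf 0$,

$$\|\mathbf G\mathbf z\|\le\|\mathbf G\mathbf z'\|=\min_{\boldsymbol\theta}\|\mathbf G((\mathbf 1-\boldsymbol\theta)\circ(\mathbf u-\mathbf x))\|.$$

Let $\mathbf u'$ be an independent copy of $\mathbf u$. Apply Lemma 5 to $\mathbf s=\mathbf u-\mathbf u'$ on its support, and let $\boldsymbol\psi$ be the minimizer. Each entry of $(1-\varepsilon)(\mathbf s-\boldsymbol\psi)$ equals $s_n$ times a number in $[1-2\varepsilon,1]$. Given $\mathbf u$, the entry $s_n$ does not change sign and has mean $u_n-x_n$. Hence the conditional mean of this vector is $(\mathbf 1-\boldsymbol\theta)\circ(\mathbf u-\mathbf x)$ for an admissible $\boldsymbol\theta$. Jensen's inequality gives $\mathbb E\|\mathbf G\mathbf z\|^2\le(3+\log_2N)\Delta(\mathbf G,\eta)^2$. Adding the error in Lemma 4 proves (iii), since $\Delta(\mathbf G,1/4)\le\Delta(\mathbf G,\eta)$.

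*2) Participation and Uplink Time:* We have

$$\delta\le\bar\delta(\mathbf u)\triangleq\frac{|\mathbf 1^{\mathrm T}(\mathbf u-\mathbf x)|+2\varepsilon\|\mathbf u-\mathbf x\|_1}{M}.$$

Condition on client $n$'s entire virtual trajectory and channel sequence. The other clients are independent of these, so the conditional mean of $\bar\delta$ is at most

$$\big[\sqrt M+1+2\varepsilon(2M+1)\big]/M\le8\varepsilon.$$

If $u_n=0$, then $z_n\le(2\varepsilon+2\bar\delta)x_n$, which proves the uplink bound. If $u_n=1$, the update is skipped with probability at most $\pi(\mathbf u)\triangleq1-(1-2\varepsilon)/(1+\bar\delta)$. The moments $\beta_k\triangleq\mathbb E[\pi^k\mid u_n=1]$ are the same in all rounds, and

$$\sum_{k\ge1}\beta_k=\mathbb E\Big[\frac{\bar\delta+2\varepsilon}{1-2\varepsilon}\,\Big|\,u_n=1\Big]\le20\varepsilon. \tag{10}$$

In particular, $\beta_1\le20\varepsilon$, which completes (ii).

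*3) AoI:* Keep the same conditioning. Let $t_1<\dots<t_L$ be the virtual update times of client $n$, with $t_0=0$ and $t_{L+1}=T$. Put $Y_i=\min(A,t_{i+1}-t_i)$. The total virtual AoI is at least $\frac12\sum_iY_i^2$.

In $(t_i,t_{i+1}]$, the real AoI exceeds the virtual AoI in at most $Y_i$ rounds. In each of them, the excess is at most

$$\sum_{j<i}Y_j\,\mathbb 1(\text{the updates at }t_{j+1},\dots,t_i\text{ are all skipped}).$$

Given all virtual schedules and gradients, the roundings are independent. By Hölder's inequality, $k$ specified updates are therefore all skipped with probability at most $\beta_k$. This holds however the virtual schedules are correlated over time. By (10) and the Cauchy–Schwarz inequality, the expected total excess is at most

$$\sum_{k\ge1}\beta_k\sum_jY_jY_{j+k}\le20\varepsilon\sum_iY_i^2.$$

This proves (i). ∎

### B. Converse

The profile $\Delta$ is unavoidable for every matrix, even if the AoI requirement is dropped. Given $\mathbf G$ and a set $\mathcal I$, consider a system whose clients have the gradients $\pm\mathbf g_n$, $n\in\mathcal I$, together with any even number of zero gradients. Let $\mathbf p$ be uniform, let $M$ be half the number of clients, and let $y(h_t^n)$ be uniform on $\{1,2\}$.

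The profile of this system is at most $\sqrt2\,\Delta(\mathbf G,\cdot)$, because each column is used at most twice. The unbiased plan that schedules a client exactly when $y=1$ has participation probability $1/2$ and expected uplink time $1/2$.

**Theorem 5.** Let $0<\varepsilon\le1/8$ and $\eta=2200\,\varepsilon^2\log(1/\varepsilon)$, and let $\mathcal I$ attain $\Delta(\mathbf G,\eta)$. Suppose that, in some round of the system above, a policy satisfies $\mathbb P(v_n=1)\ge(1-\varepsilon)/2$ and $\mathbb E[y(h^n)v_n]\le(1+\varepsilon)/2$ for all $n$. Then its mean squared gradient approximation error in that round is at least $\Delta(\mathbf G,\eta)^2/(8M^2)$.

*Proof:* Let $\mathbf u$ be the decision of the plan and $\mathbf w=\mathbf v-\mathbf u$. The two conditions give $\mathbb P(w_n=1)\le\varepsilon$ and $\mathbb P(w_n=-1)\le3\varepsilon/2$. Restrict all vectors to the $m=2|\mathcal I|$ columns of $\mathbf H=[\mathbf G_{\mathcal I},-\mathbf G_{\mathcal I}]$. The error is $\|\mathbf H\mathbf v\|/M$. Moreover, $\mathbf H\mathbf v=\mathbf H(\mathbf s/2+\mathbf w)$, where $\mathbf s=2\mathbf u-\mathbf 1$ consists of uniform signs.

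Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf H^{\mathrm T}\mathbf H$, and let $r=\lfloor\eta|\mathcal I|\rfloor+1$. We may assume $\Delta>0$, so $\lambda_r>0$. Let $\mathbf Q$ have the same eigenvectors, with eigenvalues $\min(1,\lambda_j/\lambda_r)$. Its trace $\tau$ satisfies

$$\tau\ge r>\eta m/2,\qquad\lambda_r\tau\ge\sum_{j\ge r}\lambda_j=2\Delta^2.$$

Put $\mathbf f=\mathbf Q\mathbf s$, so that $\mathbb E[\mathbf f^{\mathrm T}\mathbf s]=\tau$. Let $\mathbf Q_n$ be row $n$ of $\mathbf Q$. Hölder's and Khintchine's inequalities with exponent $\log(1/\varepsilon)\ge2$ give

$$\mathbb E|f_nw_n|\le3e\varepsilon\sqrt{\log(1/\varepsilon)}\,\|\mathbf Q_n\|.$$

Since $\sum_n\|\mathbf Q_n\|\le\sqrt{m\tau}\le\tau\sqrt{2/\eta}$, we obtain $\mathbb E|\mathbf f^{\mathrm T}\mathbf w|\le\tau/4$.

Write $\mathbf f=\mathbf H^{\mathrm T}\boldsymbol\alpha$ with $\boldsymbol\alpha$ of least norm. Then

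$$\mathbb E\|\boldsymbol\alpha\|^2=\sum_{\lambda_j>0}\frac{\min(1,\lambda_j/\lambda_r)^2}{\lambda_j}\le\frac\tau{\lambda_r},\qquad\mathbb E[\boldsymbol\alpha^{\mathrm T}\mathbf H\mathbf v]=\mathbb E[\mathbf f^{\mathrm T}(\mathbf s/2+\mathbf w)]\ge\frac\tau4.$$

The Cauchy–Schwarz inequality yields $\mathbb E\|\mathbf H\mathbf v\|^2\ge\lambda_r\tau/16\ge\Delta^2/8$. ∎

## VI. Conclusion

We showed that, for restless bandits with a seminorm coupling cost, the convex relaxation is asymptotically exact for all client dynamics precisely when it is so for a deterministic single-round problem. This led to a provably near-optimal policy for joint AoI, channel, and diversity scheduling. We also showed that the spectral profile of the gradients determines the worst-case price of diversity, up to logarithmic factors.

These results fix the number of scheduled clients. Like the CMDP of [1], they treat the representative gradients as exogenous. In an actual training run, stored gradients also depend on the past schedule, and our proofs do not cover that feedback. The sharp logarithmic factors in Corollary 1 and Theorem 4 remain open.

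## Appendix

In this Appendix, we construct the plan used in Theorem 3(b). It uses lookahead on sampled scenarios, in the spirit of [18]. The point to verify is that the sample size does not depend on $\rho$ or on the gradients.

For AoI laws $\mu=(\mu^n)_n$, define $V_0=0$ and

$$Q_j(\mu,\mathbf G)=\min_\nu\big[c(\nu,\mathbf G)+V_{j-1}(\nu^+)\big],\qquad V_j(\mu)=\mathbb E\,Q_j(\mu,\mathbf G).$$

Here, $\nu\ge0$ satisfies (9), $c(\nu,\mathbf G)$ is the relaxed cost of one round, and $\nu^+$ is the next AoI law. Thus, $V_j(\mu)$ is the optimal value of a plan for $j$ rounds.

A client starting from $\mu'^n$ can imitate a plan for $\mu^n$ by acting on an imagined initial AoI, maximally coupled with its true one. This leaves every $\mathbf x_t$ unchanged. When the two initial values differ, the total AoI cost changes by at most $K$. Hence, with TV denoting total variation distance,

$$|Q_j(\mu,\mathbf G)-Q_j(\mu',\mathbf G)|\le K\sum_n\mathrm{TV}(\mu^n,\mu'^n)\le KN. \tag{11}$$

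Set $L=\lceil2/\varepsilon\rceil$, $\theta=\varepsilon/(12L)$, and $m=\lceil2\theta^{-2}(1+AN\log(2+A/\theta))\rceil$. Let $\hat{\mathbb E}$ be the empirical mean over $\mathbf G_1,\dots,\mathbf G_m$. Define $\hat V_j$ by the recursion above with $\hat{\mathbb E}$ in place of $\mathbb E$. Fix $\mu_0$ and put

$$e_j\triangleq\sup_\mu\big|(\hat{\mathbb E}-\mathbb E)[Q_j(\mu,\cdot)-Q_j(\mu_0,\cdot)]\big|.$$

A grid of at most $(2+A/\theta)^{AN}$ points approximates every $\mu$ within TV distance $\theta$ for each client. By (11) and Hoeffding's maximal inequality on this grid, $\mathbb Ee_j\le3\theta KN$.

Let $o_j$ be the supremum minus the infimum of $\hat V_j-V_j$. Comparing the two recursions gives $o_j\le o_{j-1}+2e_j$. Therefore, for $j\le L$,

$$\mathbb Eo_j\le6L\theta KN=\varepsilon KN/2.$$

Divide the horizon into blocks. The first $m$ blocks have length one, and the later ones have length $L$, except possibly the last. With $j$ rounds left in a block, the plan chooses $\nu$ to minimize $c(\nu,\mathbf G_t)+\hat V_{j-1}(\nu^+)$. The first $m$ blocks need no samples, since $\hat V_0=0$. Each later decision is a convex program on a tree with at most $m^L$ leaves.

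Such a decision exceeds the minimum defining $Q_j$ by at most $o_{j-1}$. The matrices in a later block are independent of the samples and of the earlier history. By telescoping and (11), a block of length $j$ has expected cost at most

$$\min_\mu V_j(\mu)+KN+j\varepsilon KN/2.$$

Every plan pays at least $\min_\mu V_j(\mu)$ in expectation on that block. There are at most $m+1+\varepsilon T/2$ blocks, so $R\le R^*+KN(\varepsilon T+m+1)$. ∎

## References

[1] M. Ma, V. W. S. Wong, and R. Schober, "Channel-aware joint AoI and diversity optimization for client scheduling in federated learning with non-IID datasets," *IEEE Trans. Wireless Commun.*, 2024.

[2] R. Balakrishnan, T. Li, T. Zhou, N. Himayat, V. Smith, and J. Bilmes, "Diverse client selection for federated learning via submodular maximization," in *Proc. ICLR*, 2022.

[3] Y. Fraboni, R. Vidal, L. Kameni, and M. Lorenzi, "Clustered sampling: Low-variance and improved representativity for clients selection in federated learning," in *Proc. ICML*, 2021.

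[4] W. Xu, B. Liang, G. Boudreau, and H. Sokun, "Adaptive determinantal client scheduling in federated learning," arXiv:2609.23843, 2026.

[5] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, pp. 287–298, 1988.

[6] D. B. Brown and J. E. Smith, "Index policies and performance bounds for dynamic selection problems," *Management Science*, vol. 66, no. 7, pp. 3029–3050, 2020.

[7] Y. Hong, Q. Xie, Y. Chen, and W. Wang, "Restless bandits with average reward: Breaking the uniform global attractor assumption," in *Proc. NeurIPS*, 2023.

[8] X. Zhang, Y. Hong, and W. Wang, "Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs," arXiv:2502.06072, 2025.

[9] Y. Hong, X. Zhang, Q. Xie, Y. Chen, and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132, 2026.

[10] N. Raman, Z. R. Shi, and F. Fang, "Global rewards in restless multi-armed bandits," in *Proc. NeurIPS*, 2024.

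[11] A. Séguret, C. Alasseur, J. F. Bonnans, A. De Paola, N. Oudjane, and V. Trovato, "Decomposition of convex high dimensional aggregative stochastic control problems," arXiv:2008.09827, 2020.

[12] M. Udell and S. Boyd, "Bounding duality gap for separable problems with linear constraints," *Comput. Optim. Appl.*, vol. 64, pp. 355–378, 2016.

[13] Y. Lu, W. Guo, and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," in *Proc. NeurIPS*, 2022.

[14] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey, "Low-rank thinning," in *Proc. ICML*, 2025.

[15] S. Mendelson and R. Vershynin, "Entropy and the combinatorial dimension," *Invent. Math.*, vol. 152, pp. 37–55, 2003.

[16] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, pp. 151–160, 1986.

[17] K. G. Larsen, "Constructive discrepancy minimization with hereditary L2 guarantees," in *Proc. STACS*, 2019.

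[18] M. Kearns, Y. Mansour, and A. Y. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, vol. 49, pp. 193–208, 2002.
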